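# A Short Proof of the Energy Drift Bound for Repelling-Attracting Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the energy drift bound of Vishwanath and Tak (2024) for Repelling-Attracting Hamiltonian Monte Carlo (raHMC). One integration by parts shows that friction halves the excess energy within a fixed time, and the bound follows by time reversal. This argument needs no Lyapunov function, invariance principle or Morse theory. It also works under a weaker hypothesis, which admits multimodal targets. We then examine the particular exponent printed in the original paper: we prove that it is valid for friction $\gamma\le1$, refute it for every $\gamma>1$, and give a correction valid for all $\gamma$. Finally, the same time reversal yields the reversibility, symplecticity and volume preservation of raHMC.

## 1 Introduction

Suppose that we wish to sample from a density $\pi(q)\propto\exp(-U(q))$ on $\mathbb R^d$. Hamiltonian Monte Carlo (HMC; Duane et al., 1987; Neal, 2011) draws a momentum $p\sim\mathcal N(0,\Sigma)$ and follows a trajectory along which

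$$H(q,p)=U(q)+\tfrac12p^\top\Sigma^{-1}p$$

is constant. Such a trajectory seldom crosses a high barrier between modes. The raHMC sampler of Vishwanath and Tak (2024) instead applies negative friction for half of the trajectory and positive friction for the other half. Energy is then no longer conserved, and its drift determines the acceptance probability. The drift can be a real obstacle, as Eichhorn et al. (2026) report in lattice gauge theory.

The main analytic result of Vishwanath and Tak is their proposition *Bound on Energy Drift* (Section 3.2 of their paper). It bounds the drift by an exponentially decaying term plus the spread of the critical values of $U$. Our contributions are as follows.

- We prove this bound from first principles, with an explicit exponent and under weaker assumptions (Theorem 3.1). The entire proof is in Sections 6.1 and 6.2.
- We show that the printed formula for the exponent is valid for all admissible targets exactly when $\gamma\le1$, and we repair it for $\gamma>1$ (Proposition 3.1).
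- We derive the properties that make raHMC a valid sampler from a single conjugacy, for the exact and numerical dynamics together (Proposition 3.2).

**Notations.** The extreme eigenvalues of $\Sigma\succ0$ are $\sigma_{\min}$ and $\sigma_{\max}$. The Euclidean and operator norms are $\|\cdot\|$. For vectors we also write $\langle x,y\rangle=x^\top\Sigma^{-1}y$ and $|x|^2=\langle x,x\rangle$. A dot denotes a time derivative, and $x_+=\max\{x,0\}$. The momentum flip is $\mathbf F(q,p)=(q,-p)$, so that $H\circ\mathbf F=H$.

## 2 Background

We recall the sampler in Section 2.1, the bound in Section 2.2, and earlier arguments in Section 2.3.

### 2.1 Repelling-Attracting Hamiltonian Monte Carlo

Fix $\gamma>0$. The repelling flow $\Phi_t^+$ and the attracting flow $\Phi_t^-$ solve

$$\dot q=\Sigma^{-1}p,\qquad \dot p=-\nabla U(q)\pm\gamma p. \tag{1}$$

Both exist for all $t\in\mathbb R$ when $\nabla U$ is Lipschitz. From $z=(q,p)$, raHMC proposes $\mathbf F\circ\Psi_T(z)$, where $\Psi_T=\Phi^-_{T/2}\circ\Phi^+_{T/2}$.

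The numerical version $\Psi_{\epsilon,L}$ replaces each half by $\lfloor L/2\rfloor$ conformal leapfrog steps $S_\pm\circ P\circ Q\circ P\circ S_\pm$ (França et al., 2020), where

$$S_\pm(q,p)=(q,e^{\pm\gamma\epsilon/2}p),\quad P(q,p)=\big(q,p-\tfrac\epsilon2\nabla U(q)\big),\quad Q(q,p)=(q+\epsilon\Sigma^{-1}p,p).$$

### 2.2 The Bound on Energy Drift

Vishwanath and Tak work under five assumptions.

- **(A1)** $U$ is $C^2$ with Lipschitz gradient.
- **(A2)** $\|\nabla^2U(q)\|\le\varpi$ for all $q$.
- **(A3)** $U(q)\to\infty$ as $\|q\|\to\infty$.
- **(A4)** Every critical point of $U$ is nondegenerate.
- **(A5)** For some $\mu>0$ and *every* critical point $q^*$, the Polyak–Łojasiewicz inequality holds:

$$\|\nabla U(q)\|^2\ge\mu\big(U(q)-U(q^*)\big)\quad\text{for all }q. \tag{2}$$

Their notational conventions also take $U$ itself to be Lipschitz. We omit that convention, since together with (2) it would contradict (A3).

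Let $\mathcal S=\{(q,0):\nabla U(q)=0\}$. Their proposition asserts that, for a constant $\lambda=\lambda(U,\Sigma,\gamma)>0$, all $z$ and all $T>0$,

$$\big|H(\Psi_T(z))-H(z)\big|\le\inf_{u,v\in\mathcal S}\big|2H(\Phi^+_{T/2}(z))-H(u)-H(v)\big|\,e^{-\lambda T/2}+\sup_{u,v\in\mathcal S}\big|H(u)-H(v)\big|. \tag{3}$$

In terms of $M:=\varpi/\sigma_{\min}$ and $m:=\mu/\sigma_{\max}$, the value they give is

$$\lambda_{\rm VT}=\min\Big\{\frac\gamma2,\ \frac{\gamma m}{2M+1},\ \frac{2M+1}{2\gamma}\Big\}.$$

### 2.3 Earlier Approaches to Energy Decay

The existing arguments fall into two groups: (i) those that construct a Lyapunov function, and (ii) those that integrate over a window of time.

The first group adds a multiple of $\langle\nabla U,p\rangle$ to the energy (Haraux and Jendoubi, 1998; Bégout et al., 2015; Polyak and Shcherbakov, 2018). Under the Polyak–Łojasiewicz condition, Apidopoulos et al. (2022) obtain explicit Lyapunov rates for the potential along trajectories released from rest.

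The argument of Vishwanath and Tak belongs to this group. It identifies limit points through the Morse lemma, LaSalle's principle and a convergence theorem for the heavy ball. It then estimates a Lyapunov function, the potential energy and the kinetic energy in turn, arriving at $H(t)-H^*\le(H(0)-H^*)e^{-\lambda t}$, where $H^*$ is the limiting energy. This intermediate inequality is false as written. A particle released from rest at a noncritical point has $H(0)>H^*$ but $\dot H(0)=0$.

The second group comes from the theory of damped waves (Haraux, 1989; Komornik, 1994). There one bounds the remaining energy by the energy dissipated over a window, often using a cutoff in time, and then iterates. Our main proof borrows this classical device. Weighted time averages also replace a Lyapunov function in Okamura et al. (2024), who study how quickly the heavy ball finds a stationary point.

## 3 The Energy Drift of raHMC

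### 3.1 Motivation

**Both endpoints lie downhill from the midpoint.** Run backwards, the repelling stage is an attracting trajectory with flipped momentum. This observation is due to Vishwanath and Tak, and it reduces (3) to a statement about $\Phi^-_t$.

**A half-life is enough.** The right side of (3) contains a factor of $2$. A nonincreasing quantity that halves every $\tau$ units of time is at most $2\cdot2^{-t/\tau}$ times its positive initial value. We therefore need neither an instantaneous decay rate nor the limit of the trajectory.

### 3.2 The drift bound via a half-life

We drop (A4) and weaken (A5) to the following.

- **(A5′)** Inequality (2) holds for some $\mu>0$ and *at least one* critical point $q^*$.

Under (A3) a critical point exists, so (A5) implies (A5′). Write $U^*=U(q^*)$.

**Lemma 3.1 (Half-life).** *Assume (A1), (A2) and (A5′), and set*

$$\tau=\frac4\gamma+\frac{6(M+2\gamma^2)}{\gamma m}.$$

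*Then $H(\Phi^-_\tau(y))-U^*\le\frac12\big(H(y)-U^*\big)$ for every $y\in\mathbb R^{2d}$.*

**Theorem 3.1 (Energy drift).** *Assume (A1)–(A3) and (A5′). Then (3) holds for all $z$ and $T>0$ with $\lambda=\lambda_0:=(\log2)/\tau$. In particular, this is so under (A1)–(A5).*

The proofs are in Sections 6.1 and 6.2.

**Remark 3.1.** Applying (A5) to two critical points shows that all critical values coincide. So under the original assumptions every critical point is a global minimizer, and the last term of (3) vanishes. Assumption (A5′) only forces $U^*$ to be the largest critical value, and it allows barriers between modes (see Section 4).

### 3.3 The value of the exponent

Theorem 3.1 supplies a constant $\lambda(U,\Sigma,\gamma)>0$ for every $\gamma$. The next result deals with the specific value $\lambda_{\rm VT}$. Its proof, in Section 6.3, does not use Lemma 3.1.

**Proposition 3.1.**

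*(i) Under (A1)–(A3) and (A5), the bound (3) holds for every $\gamma>0$ with*

$$\lambda=\lambda_1:=\min\Big\{\frac\gamma2,\ \frac{\gamma m}{2M+\gamma^2}\Big\}.$$

*If $\gamma\le1$, then $\lambda_1\ge\lambda_{\rm VT}$, so (3) holds with $\lambda_{\rm VT}$.*

*(ii) For every $\gamma>1$, there is a one-dimensional Gaussian target satisfying (A1)–(A5) for which (3) fails with $\lambda_{\rm VT}$.*

**Remark 3.2.** Section 6.3 shows that $m\le2M$ in the setting of (i). Hence $\gamma m\tau\le12(2M+\gamma^2)$ and $\lambda_0\ge\lambda_1/18$, so the half-life argument loses only an absolute factor. The examples in (ii) also show that $\lambda_1$ cannot be multiplied by any constant larger than $1$.

### 3.4 Validity of the sampler

**Proposition 3.2.** *Assume (A1). Let $\Psi$ be $\Psi_T$ or $\Psi_{\epsilon,L}$, and let $A$ be its repelling half. Then*

$$\mathbf F\circ\Psi=A^{-1}\circ\mathbf F\circ A.$$

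*Consequently, $\mathbf F\circ\Psi$ is an involution, and $\Psi$ preserves volume and the form $\omega=\sum_i dq_i\wedge dp_i$.*

The proof is in Section 6.4. Accepting $\tilde z=\mathbf F\circ\Psi(z)$ with probability $\min\{1,e^{H(z)-H(\tilde z)}\}$ then satisfies detailed balance, because $\min\{e^{-H(z)},e^{-H(\tilde z)}\}\,dz$ is invariant under $z\mapsto\tilde z$.

Conjugating the flip is a known way to build involutions (Valperga et al., 2022; Egorov et al., 2024); we only observe that raHMC has this form. The scaling of $\omega$ under friction is due to McLachlan and Perlmutter (2001).

## 4 An Illustration

Take $\pi=\frac12\mathcal N(-w,I_d)+\frac12\mathcal N(w,I_d)$ with $\|w\|>1$. Up to a constant,

$$U(q)=\tfrac12\|q\|^2-\log\cosh(w^\top q),$$

which satisfies (A1)–(A3). Its critical points are $0$ and $\pm sw$, where $s>0$ solves $s=\tanh(s\|w\|^2)$. Since $U(\pm sw)<U(0)=0$, assumption (A5) fails.

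However, (A5′) holds with $q^*=0$, because $U/\|\nabla U\|^2$ is bounded on $\{U>0\}$. Indeed, the ratio is bounded near $0$, since $\nabla^2U(0)=I_d-ww^\top$ is invertible, and it tends to $1/2$ at infinity. What remains of $\{U\ge0\}$ is compact and contains no critical point. Thus Theorem 3.1 covers this bimodal target, and the last term of (3) is the height of the barrier between its modes.

## 5 Concluding Remarks

The drift bound for raHMC follows from time reversal and a half-life for the energy above the highest critical value. Like the original, the bound concerns the exact dynamics and involves the energy at the midpoint, which may be large. It does not by itself guarantee a high acceptance rate. We have not revisited the discretization error of raHMC, or the separate estimate of Vishwanath and Tak on mode transitions of ordinary HMC.

## 6 Proofs

Along a trajectory $(q,p)=\Phi^-_t(y)$, write $g=\nabla U(q)$ and $E(t)=H(q,p)-U^*$. We will use three relations:

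$$\dot E=-\gamma|p|^2,\qquad \frac d{dt}\langle g,p\rangle\le M|p|^2-|g|^2-\gamma\langle g,p\rangle,\qquad m\big(U(q)-U^*\big)\le|g|^2. \tag{4}$$

The first two follow by differentiating along (1), since $p^\top\Sigma^{-1}\nabla^2U(q)\Sigma^{-1}p\le\varpi\|\Sigma^{-1}p\|^2\le M|p|^2$. The third follows from (2), since $\|g\|^2\le\sigma_{\max}|g|^2$.

### 6.1 Proof of Lemma 3.1

All integrals are over $[0,\tau]$. The energy dissipated is $D:=E(0)-E(\tau)=\gamma\int|p|^2$.

The tent function $\varphi(t)=\min\{2t/\tau,\,2-2t/\tau\}$ vanishes at both endpoints, takes values in $[0,1]$, and has $\int\varphi^2=\tau/3$. Since $\tau\ge4/\gamma$, it satisfies $|2\dot\varphi-\gamma\varphi|\le2\gamma$. Multiply the second relation in (4) by $\varphi^2$, integrate by parts, and apply Young's inequality:

$$\int\varphi^2|g|^2\le M\int|p|^2+\int(2\dot\varphi-\gamma\varphi)\langle\varphi g,p\rangle\le(M+2\gamma^2)\frac D\gamma+\frac12\int\varphi^2|g|^2.$$

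Thus $\int\varphi^2|g|^2\le2(M+2\gamma^2)D/\gamma$. By (4), $E$ is nonincreasing and $E\le\frac12|p|^2+|g|^2/m$. Therefore

$$\frac\tau3E(\tau)\le\int\varphi^2E\le\Big(\frac1{2\gamma}+\frac{2(M+2\gamma^2)}{\gamma m}\Big)D\le\frac\tau3D.$$

Hence $E(\tau)\le E(0)-E(\tau)$, as claimed. ∎

### 6.2 Proof of Theorem 3.1

Applying Lemma 3.1 $\lfloor t/\tau\rfloor$ times and using the monotonicity of $E$ gives, with $\lambda=\lambda_0$,

$$H(\Phi^-_t(y))-U^*\le2e^{-\lambda t}\big(H(y)-U^*\big)_+\qquad\text{for all } y \text{ and all } t\ge0. \tag{5}$$

If $(q_t,p_t)$ solves (1) with one sign, then $(q_{-t},-p_{-t})$ solves it with the other. Hence

$$\Phi^-_t=\mathbf F\circ(\Phi^+_t)^{-1}\circ\mathbf F. \tag{6}$$

Put $y=\Phi^+_{T/2}(z)$. Then $\Psi_T(z)=\Phi^-_{T/2}(y)$ and $\mathbf F(z)=\Phi^-_{T/2}(\mathbf F(y))$. As $H\circ\mathbf F=H$, inequality (5) places both $H(\Psi_T(z))$ and $H(z)$ between $\min U$ and $U^*+2e^{-\lambda T/2}(H(y)-U^*)_+$. So

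$$\big|H(\Psi_T(z))-H(z)\big|\le2\big(H(y)-U^*\big)_+e^{-\lambda T/2}+\big(U^*-\min U\big).$$

Evaluating (2) at critical points gives $H\le U^*$ on $\mathcal S$. Thus $2(H(y)-U^*)_+\le|2H(y)-H(u)-H(v)|$ for all $u,v\in\mathcal S$. By (A3), $\min U$ is a critical value, so $U^*-\min U\le\sup_{u,v\in\mathcal S}|H(u)-H(v)|$. This proves (3). ∎

### 6.3 Proof of Proposition 3.1

**Part (i).** By the argument of Section 6.2, it suffices to prove (5) with $\lambda=\lambda_1$. We use a perturbed energy of the classical kind described in Section 2.3. To obtain the factor $2$, we bound it from below only at a maximum of $e^{\lambda t}E(t)$.

By (A3) and (A5), $U^*=\min U$. Write $E=W+K$, with $W=U(q)-U^*\ge0$ and $K=\frac12|p|^2$. At every $q$, Taylor's theorem gives

$$0\le U(q-\Sigma^{-1}g/M)-U^*\le W-\frac{|g|^2}{2M}.$$

So $mW\le|g|^2\le2MW$, and $m\le2M$ because $U$ is not constant. Since $\dot W=\langle g,p\rangle$, the relations (4) and the Cauchy–Schwarz inequality yield

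$$\dot E=-2\gamma K,\qquad \ddot W+\gamma\dot W+mW\le2MK,\qquad \dot W^2\le4MWK.$$

Taking $\gamma t$ as the time variable replaces $(\gamma,m,M,\lambda)$ by $(1,m/\gamma^2,M/\gamma^2,\lambda/\gamma)$, so we may assume $\gamma=1$. Set

$$a=\frac1{1+2M},\qquad b=a(1-\lambda),\qquad V=E+a\dot W-bK.$$

Then $\lambda\le\frac12$ and $\lambda\le am\le2Ma=1-a$.

**Step 1: $e^{\lambda t}V$ is nonincreasing.** Using $\dot K=-2K-\dot W$, we find that the terms in $\dot W$ cancel, leaving

$$\dot V+\lambda V\le(\lambda-am)W+\big[(1-a)-(2-\lambda)(1-b)\big]K\le0.$$

The last inequality uses $b\le a<1$ and $\lambda\le1$.

**Step 2: comparison of $V$ and $E$.** Let $\delta=(\frac14-b)_+$ and $c=\frac58+\frac\delta4$. Since $4Ma^2=2a(1-a)\le\frac12$, the AM–GM inequality gives

$$|a\dot W|\le\sqrt{WK/2}\le\tfrac14\big(E+\min\{W,K\}\big).$$

It follows that

$$\tfrac34E-\big(\tfrac14+b\big)K\ \le\ V\ \le\ \tfrac54E+\big(\tfrac14-b\big)\min\{W,K\}\ \le\ 2cE.$$

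Moreover, $\lambda(\frac14+b)\le\frac14-\frac\delta2$. For $b\le\frac14$ this follows from $\lambda\le\frac12$. For $b>\frac14$ it follows from $\lambda b\le\lambda(1-\lambda)^2\le\frac14(1-\lambda)$. Hence $V\ge cE$ whenever $2K\le\lambda E$.

**Step 3: conclusion.** Let $s$ maximize $e^{\lambda s}E(s)$ over $[0,t]$. If $s=0$, then (5) is immediate. Otherwise the derivative at $s$ is nonnegative, which means $2K(s)\le\lambda E(s)$. By Steps 1 and 2,

$$c\,e^{\lambda t}E(t)\le c\,e^{\lambda s}E(s)\le e^{\lambda s}V(s)\le V(0)\le2cE(0).$$

This is (5).

**Part (ii).** Let $d=1$, $\Sigma=1$ and $U(q)=kq^2/2$, where $k=r(\gamma-r)$ and $0<r<\gamma/2$. Then (A1)–(A5) hold with $M=k$ and $m=2k$, and $\mathcal S=\{0\}$.

The attracting system is linear. Its eigenvectors are $y=(1,-r)$ and $y'=(1,r-\gamma)$, with eigenvalues $-r$ and $r-\gamma<-r$. Also,

$$\mathbf F(y)=\alpha y+(1-\alpha)y',\qquad \alpha=\frac\gamma{\gamma-2r}>1.$$

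Choose $z=(\Phi^+_{T/2})^{-1}(y)$. Then $\Psi_T(z)=e^{-rT/2}y$, while (6) gives $\mathbf F(z)=e^{-rT/2}(\alpha y+o(1))$ as $T\to\infty$. Since $H$ is a quadratic form,

$$H(z)-H(\Psi_T(z))=\big(\alpha^2-1+o(1)\big)H(y)\,e^{-rT}.$$

The right side of (3) equals $2H(y)e^{-\lambda T/2}$, so (3) forces $\lambda\le2r$. But as $r\to0$,

$$\frac{\lambda_{\rm VT}}{2r}\to\gamma^2\qquad\text{and}\qquad\frac{\lambda_1}{2r}\to1.$$

The first limit proves (ii), and the second proves the sharpness stated in Remark 3.2. ∎

### 6.4 Proof of Proposition 3.2

The operation $X\mapsto\mathbf F\circ X^{-1}\circ\mathbf F$ reverses the order of compositions, fixes $P$ and $Q$, and exchanges $S_+$ with $S_-$. A conformal leapfrog step is a palindrome, so this operation turns the repelling half of $\Psi_{\epsilon,L}$ into its attracting half. By (6), the same holds for $\Psi_T$. In both cases $\Psi=\mathbf F\circ A^{-1}\circ\mathbf F\circ A$. This is the stated identity, and a conjugate of $\mathbf F$ is an involution.

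Because $\Sigma^{-1}$ and $\nabla^2U$ are symmetric, $P$ and $Q$ preserve $\omega$, and along the repelling flow

$$\frac d{dt}(dq\wedge dp)=(\Sigma^{-1}dp)\wedge dp-dq\wedge(\nabla^2U\,dq)+\gamma\,dq\wedge dp=\gamma\,dq\wedge dp.$$

Also $S_+^*\omega=e^{\gamma\epsilon/2}\omega$. So in both cases $A^*\omega=\kappa\omega$ for a constant $\kappa>0$. Since $\mathbf F^*\omega=-\omega$, the factors cancel and $\Psi^*\omega=\omega$. Taking the $d$-th exterior power shows that $\Psi$ preserves volume. ∎

## References

- V. Apidopoulos, N. Ginatta and S. Villa. Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak–Łojasiewicz condition. *J. Global Optim.*, 2022. arXiv:2107.10123.
- P. Bégout, J. Bolte and M. A. Jendoubi. On damped second-order gradient systems. *J. Differential Equations*, 259, 2015.
- S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B*, 195, 1987.
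- E. Egorov, R. Valperga and E. Gavves. Ai-Sampler: Adversarial learning of Markov kernels with involutive maps. *ICML*, 2024. arXiv:2406.02490.
- T. Eichhorn, G. Fuwa, C. Hoelbling and L. Varnhorst. Enhanced sampling techniques for lattice gauge theory. arXiv:2604.01287, 2026.
- G. França, J. Sulam, D. P. Robinson and R. Vidal. Conformal symplectic and relativistic optimization. *NeurIPS*, 2020.
- A. Haraux. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugal. Math.*, 46, 1989.
- A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations*, 144, 1998.
- V. Komornik. *Exact Controllability and Stabilization: The Multiplier Method*. Masson/Wiley, 1994.
- R. McLachlan and M. Perlmutter. Conformal Hamiltonian systems. *J. Geom. Phys.*, 39, 2001.
- R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*. CRC Press, 2011.
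- K. Okamura, N. Marumo and A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. arXiv:2406.06100, 2024.
- B. T. Polyak and P. S. Shcherbakov. Optimisation and asymptotic stability. *Internat. J. Control*, 91, 2018.
- R. Valperga, K. Webster, D. Turaev, V. Klein and J. Lamb. Learning reversible symplectic dynamics. *Learning for Dynamics and Control*, 2022.
- S. Vishwanath and H. Tak. Repelling-Attracting Hamiltonian Monte Carlo. arXiv:2403.04607, March 2024.
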